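\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Two-Layer ReLU Networks Attain the Law of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

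\begin{abstract}
We construct two-layer ReLU networks with the tradeoff between width and smoothness
conjectured by Bubeck, Li and Nagaraj. Take $n\le d^A$ random points on the unit sphere
of $\R^d$ and put $D=\max\{1,n/d\}$. With high probability, for every width
$CD\log(2D)\le k\le n$, every label vector in $[-1,1]^n$ is interpolated by a network
with $k$ neurons, Lipschitz constant $O(\sqrt{n/k})$ on the sphere, and total weight
$O(\sqrt n)$. Neither bound contains a logarithm. This proves their upper-bound
conjecture outside a logarithmic window at the smallest widths. Inside that window the
same bounds hold with any fixed uniform error in place of exact interpolation. The proof
treats the gradient of a network as a Hilbert-valued combination of rank-one atoms and
samples it from a representation whose weighted cost is spread evenly over directions.
We also obtain the fat-shattering dimension of Frobenius-bounded networks in the
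polynomial range of a question of Vardi, Shamir and Srebro.
\end{abstract}

\section{Introduction}

A two-layer network can memorize $n$ generic points of $\R^d$ with about $n/d$ neurons
\cite{baum1988,belm2020}. The classical constructions isolate groups of points in thin
slabs, so a small perturbation of the input changes their output considerably. It is
natural to ask how much smoothness can be bought with additional neurons.

Bubeck, Li and Nagaraj \cite{bln2021} proposed an answer for inputs drawn uniformly from
the unit sphere and labelled by random signs. Their first conjecture, the \emph{law of
robustness}, says that a network with $k$ neurons that fits such data has Lipschitz
constant at least of order $\sqrt{n/k}$. Their second conjecture says that this order
is attained: if $n$ is polynomial in $d$ and $Cn/d\le k\le Cn$, then for some activation
there is, with high probability, an interpolating network with $k$ neurons and Lipschitz
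constant $O(\sqrt{n/k})$ on the sphere.

Bubeck and Sellke \cite{bs2023} proved the lower bound, up to a logarithm, for
polynomially bounded weights. Their matching examples are not two-layer networks of the
prescribed width. For the upper bound, \cite{bln2021} treats $k$ of order $n$, and treats
the smallest widths with polynomial activations and approximate fitting. Between these
endpoints its bound is $n/k$ up to a logarithm, the square of the conjectured value.
Vardi, Shamir and Srebro \cite{vss2022} reach the order $\sqrt{n/k}$ on specially chosen
inputs when the dimension is large in terms of the other parameters. Bombari, Kiyani and
Mondelli \cite{bkm2023} obtain the predicted scale for the sensitivity of a tangent-kernel
model at a typical test point, which does not bound a Lipschitz constant. To our
knowledge, the second conjecture has remained open at intermediate widths.

Here we prove it for the ReLU at all widths $CD\log(2D)\le k\le n$, where
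$D=\max\{1,n/d\}$. A single network has
\[
f(x_i)=y_i\ \text{ for all }i,
\qquad
\text{Lipschitz constant }O\bigl(\sqrt{n/k}\bigr),
\qquad
\text{total weight }O\bigl(\sqrt n\bigr),
\]
and the labels may be arbitrary numbers in $[-1,1]$. In the remaining window
$CD\le k\le CD\log(2D)$ we obtain the same bounds with every label matched to any fixed
accuracy. We do not prove exact interpolation in that window.

The starting point is the work of Bern\'a, Falc\'o and Mond\'ejar \cite{bfm2026} on
learning from infinite-dimensional inputs. They charge each neuron for the size of its
parameters, so that one weighted cost controls both the Lipschitz seminorm and the
Rademacher complexity. They then treat Hilbert-valued networks without paying for the
output dimension: each atom is a scalar function times a vector, and duality and
contraction reduce the estimate to scalar classes. We apply this idea to the
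\emph{gradient} of a scalar network, which is a Hilbert-valued network with rank-one
atoms, and we sample neurons in place of observations. A weighted cost $V$ by itself only
gives a Lipschitz constant $V$. If the cost is spread evenly over directions, then
sampling $k$ neurons changes the function by only $O(V/\sqrt k)$ in the Lipschitz
seminorm. The conjecture thereby reduces to finding a smooth infinite-width fit with
evenly spread cost $O(\sqrt n)$.

Several other ingredients have known origins. Sampling from a convex representation is
Maurey's method \cite{pisier1981,barron1993}. Entropy bounds for activation patterns were
used for Lipschitz constants of networks with Gaussian weights in \cite{gstv2023}. Our
infinite-width fit perturbs a Gaussian direction by a Hermite-weighted sum of the inputs.
This device comes from the harmonic network of Bubeck, Eldan, Lee and Mikulincer
\cite{belm2020}, which memorizes approximately with nearly optimal width and weight; see
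also Daniely \cite{daniely2020}. What we add is a compactly supported nonlinearity and an
integration by parts that bounds the gradient at every point of the sphere. The last
correction combines the cap neurons of \cite{bln2021} with the dual certificates of
Cand\`es and Tao \cite{ct2005}, and the use of rounds with decreasing budgets is in the
spirit of Kim and Roche \cite{kr1998}.

Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item A finite-width approximation theorem in the Lipschitz seminorm, with no logarithmic
or dimensional factor (Proposition~\ref{prop:sampling}).
\item An infinite-width approximate fit with bounded Lipschitz constant and weighted cost
$O(\sqrt n)$ (Proposition~\ref{prop:comparator}).
\item The interpolation theorem described above, under a deterministic condition on the
inputs (Theorem~\ref{thm:main} and Corollary~\ref{cor:sphere}).
\item The fat-shattering dimension of Frobenius-bounded ReLU networks, up to at most one
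logarithm, when the ratio of norm to margin is polynomial in the dimension
(Corollary~\ref{cor:fat}).
\end{enumerate}

Section~\ref{sec:setting} states the condition on the inputs.
Sections~\ref{sec:atoms} and~\ref{sec:sampling} develop the sampling argument.
Sections~\ref{sec:comparator} and~\ref{sec:correction} construct the two kinds of fit
that are combined in Section~\ref{sec:main}. Section~\ref{sec:fat} gives the application
to sample complexity.

\section{Minimal geometric setting}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm. The Lipschitz seminorms on $\R^d$ and on the
unit sphere $\Sph^{d-1}$, both for the Euclidean distance, are $\Lip$ and $\Lip_\Sph$.
For $r\in\R^n$ put $\norm r_{(t)}:=(n^{-1}\sum_i|r_i|^t)^{1/t}$. Set
\[
m:=\min\{n,d\},
\qquad
D:=\frac nm,
\qquad
\delta_s:=\sqrt{\frac{s\log(\mathrm en/s)}{d}}\quad(1\le s\le n).
\]
The sequence $\delta_s$ is increasing.

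\begin{assumption}[Dispersed inputs]\label{ass:data}
Let $A\ge1$ be an integer and let $K\ge1$. The points $x_1,\ldots,x_n\in\Sph^{d-1}$
satisfy $n\le d^A$, and for every $1\le s\le n$ and every $z\in\R^n$ with at most $s$
nonzero entries,
\begin{equation}
\Bigl|\,\Bigl|\sum_iz_ix_i\Bigr|-|z|\,\Bigr|\le K\delta_s|z|.
\label{eq:rip}
\end{equation}
\end{assumption}

Positive constants $c,C$ depend only on $A$ and $K$. We assume throughout that $m$ is
large in terms of $A$ and $K$; the hypothesis of the main theorem will force this. Fix an
$m$-dimensional subspace $\Hcal\subset\R^d$ containing all the $x_i$, and put
\[
p:=12A,\qquad q:=p+2.
\]
For $1\le M\le\sqrt D$, call $r\in\R^n$ \emph{$M$-admissible} if $\norm r_{(4)}\le1$ and
$\norm r_\infty\le M$.

\begin{lemma}[Consequences of dispersion]\label{lem:data}
Let $s_0$ be the largest $s\le n$ with $K\delta_s\le1/20$.
\begin{enumerate}[label=(\alph*)]
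\item $|x_i\cdot x_j|\le d^{-1/3}$ for $i\ne j$.
\item $s_0\ge\max\{3,\ cm/\log(2D)\}$.
\item If $r$ is $M$-admissible, $|e|=1$, $j\in\{1,2\}$ and $2\le t\le2p+2$, then
\begin{equation}
\sum_i|r_i|^j|x_i\cdot e|^t\le C\bigl(M^j+nd^{-t/2}\bigr).
\label{eq:moments}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Applying \eqref{eq:rip} to $x_i\pm x_j$ gives
$|x_i\cdot x_j|\le(1+K\delta_2)^2-1\le C\sqrt{\log d/d}$, which proves (a). For (b), take
$s=\lceil cm/\log(2D)\rceil$. For fixed $c$ and large $m$ we have $s\ge3$ and
$s\log(\mathrm en/s)\le Cc\log(\mathrm e/c)\,m$. Hence $K\delta_s\le1/20$ if $c$ is small.

For (c), order the numbers $|x_i\cdot e|$ as $a_1\ge\cdots\ge a_n$. The dual form of the
upper bound in \eqref{eq:rip} is $\sum_{i\le s}a_i^2\le(1+K\delta_s)^2$. The first $s_0$
indices therefore contribute at most $2M^j$ to \eqref{eq:moments}. For $s>s_0$,
\[
a_s\le\frac{1+K\delta_s}{\sqrt s}\le21K\sqrt{\frac{\log(\mathrm en/s)}d},
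\]
so $\sum_{s>s_0}a_s^{2t}\le Cnd^{-t}$. Since $\sum_i|r_i|^{2j}\le n$, the Cauchy--Schwarz
inequality bounds the contribution of these indices by $Cnd^{-t/2}$.
\end{proof}

\subsection{The uniform distribution on the sphere as an example}

\begin{lemma}\label{lem:random}
If $n\le d^A$ and $d$ is large in terms of $A$, then $n$ independent uniform points of
$\Sph^{d-1}$ satisfy Assumption~\ref{ass:data} with $K=16$ with probability at least
$1-n^{-2}$.
\end{lemma}

\begin{proof}
Write $x_i=g_i/|g_i|$ with $g_i$ standard Gaussian. For a $d\times s$ standard Gaussian
matrix $G$, the inequality $\sup_{|z|=1}\bigl||Gz|-\sqrt d\bigr|\le\sqrt s+t$ fails with
probability at most $2\mathrm e^{-t^2/2}$ \cite[Theorem II.13]{ds2001}. Take
$t=3\sqrt d\,\delta_s$ and sum over all supports. The total failure probability is at most
$2\sum_s(\mathrm en/s)^{-7s/2}\le n^{-2}$. Outside this event the vectors $g_i/\sqrt d$
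satisfy \eqref{eq:rip} with constant $4$. In particular
$\bigl||g_i|/\sqrt d-1\bigr|\le4\delta_1\le1/2$. Given $z$, apply that inequality to
$z_i'=z_i\sqrt d/|g_i|$, for which $|z'-z|\le8\delta_1|z|\le|z|$. The left side of
\eqref{eq:rip} is then at most $8\delta_s|z|+8\delta_1|z|$.
\end{proof}

\section{Normalized atoms and balanced representations}\label{sec:atoms}

A \emph{network with $k$ neurons} and its \emph{total weight} are
\[
f(x)=\sum_{j=1}^ka_j(u_j\cdot x-b_j)_+,
\qquad
W(f):=\sum_{j=1}^k|a_j|\sqrt{|u_j|^2+b_j^2}.
\]
The weight refers to the given representation. It is the $\ell^1$ norm of the
coefficients on the normalized atoms $(u\cdot x-b)_+/\sqrt{|u|^2+b^2}$, and so is the
homogeneous analogue of the weighted variation cost in \cite{bfm2026}. These atoms are
$1$-Lipschitz. As in \cite[Proposition 3.3]{bfm2026}, it follows that
\begin{equation}
\Lip(f)\le W(f).
\label{eq:lip-weight}
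\end{equation}
To improve on \eqref{eq:lip-weight} we record how the cost is distributed.

\begin{definition}[Balanced representation]\label{def:balanced}
A function $F:\R^d\to\R$ has a \emph{balanced representation of size $V$} if
\[
F(x)=\frac V{\sqrt m}\,\E\bigl[\sigma\,(u\cdot x-b)_+\bigr]
\]
for a random triple $(\sigma,u,b)\in[-1,1]\times\Hcal\times[0,\infty)$ such that
$\E b\le1$ and $\norm{u\cdot e}_{L^q}\le1$ for every unit vector $e$.
\end{definition}

In this case $\E|u|^2\le m$, so the weighted cost of the representation is at most $2V$.
The next standard consequence of Fourier inversion will produce such representations.

\begin{lemma}[Planar ridge representation]\label{lem:planar}
Let $G\in C_c^\infty(\R^2)$ be real with $G(0)=0$. There is a finite signed measure $\mu$
on $\Sph^1\times[0,\infty)$ with $\int b\,d|\mu|<\infty$ such that
\[
G(z)=\int(\nu\cdot z-b)_+\,d\mu(\nu,b)
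\qquad\text{for all }z\in\R^2.
\]
\end{lemma}

\begin{proof}
Let $\nu_\vartheta=(\cos\vartheta,\sin\vartheta)$. Inversion in polar coordinates gives
\[
G(z)=\int_0^\pi G_\vartheta(\nu_\vartheta\cdot z)\,d\vartheta,
\qquad
G_\vartheta(t):=\frac1{4\pi^2}\int_\R|\tau|\,\widehat G(\tau\nu_\vartheta)
\mathrm e^{i\tau t}\,d\tau.
\]
The functions $G_\vartheta$ are real and smooth. The function
$\tau\mapsto|\tau|^3\widehat G(\tau\nu_\vartheta)$ and its first three weak derivatives
are integrable, uniformly in $\vartheta$. Thus $|G_\vartheta''(t)|\le C_G(1+|t|)^{-3}$,
and also $|G_\vartheta'(0)|\le C_G$. Taylor's formula reads
\[
G_\vartheta(t)=G_\vartheta(0)+G_\vartheta'(0)\bigl(t_+-(-t)_+\bigr)
+\int_0^\infty\bigl[G_\vartheta''(b)(t-b)_++G_\vartheta''(-b)(-t-b)_+\bigr]\,db.
\]
Integrate over $\vartheta$. The constant terms sum to $G(0)=0$.
\end{proof}

\section{Finite-width approximation in the Lipschitz seminorm}\label{sec:sampling}

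Below, $\xi_1,\xi_2,\ldots$ are independent uniform signs. We use symmetrization and the
contraction principle \cite[Theorem 4.12]{lt1991}. We also use the following fact. If a
family $\mathcal S$ of subsets of $\{1,\ldots,k\}$ has VC dimension at most $m+1$, then
\begin{equation}
\E_\xi\max_{S\in\mathcal S}\Bigl|\sum_{j\in S}\xi_ja_j\Bigr|\le C\sqrt m\,|a|
\qquad(a\in\R^k).
\label{eq:vc}
\end{equation}
Indeed, the logarithm of the $t$-covering number of $\mathcal S$ in $L^2$ of the
probability weights $a_j^2/|a|^2$ is at most $Cm\log(2/t)$, and Dudley's integral applies
\cite[Theorem 2.6.4 and Corollary 2.2.8]{vw1996}.

\begin{proposition}[Sampling a balanced representation]\label{prop:sampling}
Suppose that $F$ has a balanced representation of size $V$. For every $k\ge1$ there is a
network $g$ with $k$ neurons such that
\begin{equation}
\boxed{
\Lip(g-F)\le\frac{CV}{\sqrt k},
\qquad
\norm{\bigl(g(x_i)-F(x_i)\bigr)_i}_{(q)}\le\frac{CV}{\sqrt{mk}},
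\qquad
W(g)\le CV.
}
\label{eq:sampling}
\end{equation}
\end{proposition}

\begin{proof}
Take independent copies $(\sigma_j,u_j,b_j)$ of the triple and let
\[
g(x):=\frac V{k\sqrt m}\sum_{j=1}^k\sigma_j(u_j\cdot x-b_j)_+.
\]
By Markov's inequality it suffices to prove the three bounds in expectation. Clearly
$\E W(g)\le2V$. Since $0\le(u\cdot x_i-b)_+\le|u\cdot x_i|$, the Marcinkiewicz--Zygmund
inequality gives $\norm{g(x_i)-F(x_i)}_{L^q}\le CV/\sqrt{mk}$ for each $i$, which yields
the second bound.

\paragraph{Reduction to scalar classes.}
Consider the $\Hcal$-valued rank-one atoms
$\Gamma_j(x):=\sigma_j\one\{u_j\cdot x>b_j\}\,u_j$. Integration along segments shows that
\[
\Lip(g-F)\le\frac V{k\sqrt m}\,
\sup_x\Bigl|\sum_j\bigl(\Gamma_j(x)-\E\Gamma_j(x)\bigr)\Bigr|.
\]
This is a supremum of a Borel function over a Euclidean parameter, so it is universally
measurable. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\Hcal$ with at most
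$5^m$ points. By symmetrization and duality,
\begin{equation}
\E\Lip(g-F)\le\frac{4V}{k\sqrt m}\,\E\max_{e\in\mathcal N}Z(a^e),
\label{eq:scalarize}
\end{equation}
where $a^e_j:=\sigma_j\,u_j\cdot e$ and
\[
Z(a):=\sup_x\Bigl|\sum_j\xi_ja_j\one\{u_j\cdot x>b_j\}\Bigr|.
\]
Condition on the triples. The sets $\{j:u_j\cdot x>b_j\}$ have VC dimension at most
$m+1$, because $u_j\in\Hcal$. Hence $\E_\xi Z(a)\le C\sqrt m\,|a|$ by \eqref{eq:vc}. By
bounded differences, $Z(a)-\E_\xi Z(a)$ is sub-Gaussian with variance proxy $|a|^2$.
Consequently, for any set $\mathcal A$ of at most $5^m$ vectors,
\begin{equation}
\E_\xi\max_{a\in\mathcal A}Z(a)\le C\sqrt m\,\max_{a\in\mathcal A}|a|.
\label{eq:union}
\end{equation}

\paragraph{Truncation and contraction.}
Put $L:=\sqrt{k/m}$ and
\[
\Phi(t):=\min\{t^2,L|t|\},
\qquad
Q:=\sup_{|e|=1}\sum_j\Phi(u_j\cdot e).
\]
Split $a^e$ into its entries of modulus at most $L$ and the others. The first part has
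Euclidean norm at most $\sqrt Q$, and the second has $\ell^1$ norm at most $Q/L$. Apply
\eqref{eq:union} to the first parts and $Z(a)\le\sum_j|a_j|$ to the second. This gives
\[
\E_\xi\max_{e\in\mathcal N}Z(a^e)\le C\sqrt{mQ}+Q/L.
\]
The function $\Phi$ is $2L$-Lipschitz, vanishes at zero, and satisfies
$\E\Phi(u\cdot e)\le1$. Symmetrization and contraction give
\[
\E Q\le k+CL\,\E\Bigl|\sum_j\xi_ju_j\Bigr|\le k+CL\sqrt{km}\le Ck.
\]
Therefore $\E\max_eZ(a^e)\le C\sqrt{mk}$, and \eqref{eq:scalarize} proves the first bound.
\end{proof}

\begin{remark}[Why balance is needed]
Let $u=(1,u')$ with $u'$ uniform on $\Sph^{d-2}$, let $b=0$, and let $\sigma$ be an
independent sign. This represents zero at weighted cost $\sqrt2$. If $k<d$, there is a
point at which exactly the sampled neurons with $\sigma_j=1$ are active. There the first
partial derivative of their average is the fraction of positive signs. A bound on the cost
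alone thus gives no decay of the sampling error for $k<d$.
\end{remark}

\section{A smooth infinite-width comparator}\label{sec:comparator}

Let $\gamma$ be the standard normal density. Fix a probability density
$\beta\in C_c^\infty(\R)$ and a function $\phi\in C_c^\infty(\R)$ with $\phi(0)=0$ and
$\phi'(0)=1$. Define the smooth compactly supported functions
\[
h:=(-1)^p\frac{\beta^{(p)}}\gamma,
\qquad
\omega:=\frac\beta\gamma,
\qquad
\widetilde\omega(s):=-\frac{\beta''(s)+s\beta'(s)-(p-1)\beta(s)}{\gamma(s)}.
\]
We have $h\gamma=(-1)^p(\omega\gamma)^{(p)}$. From $h'\gamma=(h\gamma)'+sh\gamma$ we also
get $h'\gamma=(-1)^{p-1}(\widetilde\omega\gamma)^{(p-1)}$.

Let $w$ be a standard Gaussian vector in $\Hcal$. In this section $\partial_x$ denotes
differentiation \emph{with respect to $w$} in the direction $x$. For a unit vector
$x\in\Hcal$ and a smooth $\Psi$ whose derivatives grow polynomially, integration by parts
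in the coordinate $w\cdot x$ gives
\begin{equation}
\begin{aligned}
\E[h(w\cdot x)\Psi(w)]&=\E[\omega(w\cdot x)\,\partial_x^p\Psi(w)],\\
\E[h'(w\cdot x)\Psi(w)]&=\E[\widetilde\omega(w\cdot x)\,\partial_x^{p-1}\Psi(w)].
\end{aligned}
\label{eq:ibp}
\end{equation}
Let $P_l:=\mathrm{He}_l/l!$, where $\mathrm{He}_l$ is the probabilists' Hermite
polynomial. Then $P_0=1$, $P_l'=P_{l-1}$, and
\begin{equation}
\E[P_l(w\cdot x_i)P_l(w\cdot x_j)]=\frac{(x_i\cdot x_j)^l}{l!}.
\label{eq:hermite}
\end{equation}

Fix an $M$-admissible vector $r$ and a parameter $\eta\in(0,1]$. Until $\eta$ is chosen,
constants do not depend on it. Put
\begin{equation}
\lambda:=\frac\eta{\sqrt D},
\qquad
v:=\lambda\sum_ir_iP_p(w\cdot x_i)\,x_i,
\qquad
F(x):=\frac1\lambda\,\E\bigl[h(w\cdot x)\,\phi(v\cdot x)\bigr].
\label{eq:F}
\end{equation}
Note that $\lambda M\le\eta$ and $\lambda^2n/d\le\eta^2$. For $0\le l\le p$ and unit
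vectors $e_0,\ldots,e_l\in\Hcal$, we call
\begin{equation}
T_l:=\partial_{e_1}\cdots\partial_{e_l}(v\cdot e_0)
=\lambda\sum_jr_jP_{p-l}(w\cdot x_j)\prod_{\iota=0}^l(x_j\cdot e_\iota)
\label{eq:T}
\end{equation}
a \emph{factor of order $l$}.

\begin{lemma}[Size of the factors]\label{lem:factors}
Every factor of order $l$ satisfies
\begin{equation}
\norm{T_l}_{L^q}\le C\bigl(\lambda M+\eta d^{-l/6}\bigr).
\label{eq:T-general}
\end{equation}
If $e_0=\cdots=e_l=x_i$, then moreover
\begin{equation}
\norm{T_l}_{L^q}\le C\bigl(\lambda|r_i|+\eta d^{-l/6}\bigr),
\qquad
|T_p-\lambda r_i|\le\eta d^{-p/6}\le\frac\lambda d.
\label{eq:T-data}
\end{equation}
\end{lemma}

\begin{proof}
A polynomial of degree at most $p$ in a Gaussian vector has $L^q$ norm at most
$(q-1)^{p/2}$ times its $L^2$ norm \cite[Chapter 5]{janson1997}. It is therefore enough
to estimate $L^2$ norms.

Suppose that $l\le p/2$, so that $p-l\ge6A$. By \eqref{eq:hermite} and
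Lemma~\ref{lem:data}(a), the Gram matrix of the variables $P_{p-l}(w\cdot x_j)$ has norm
at most $1+nd^{-2A}\le2$. H\"older's inequality and \eqref{eq:moments} give
\[
\norm{T_l}_{L^2}^2
\le2\lambda^2\sum_jr_j^2\prod_\iota(x_j\cdot e_\iota)^2
\le C\lambda^2\bigl(M^2+nd^{-l-1}\bigr)
\le C\bigl(\lambda^2M^2+\eta^2d^{-l}\bigr).
\]
If all directions equal $x_i$, separate the index $j=i$ in the first sum:
\[
\norm{T_l}_{L^2}^2
\le2\lambda^2r_i^2+2\lambda^2d^{-2l/3}\sum_jr_j^2(x_j\cdot x_i)^2
\le2\lambda^2r_i^2+C\eta^2d^{-2l/3}.
\]

Suppose that $l>p/2=6A$. The triangle inequality in \eqref{eq:T}, H\"older's inequality
and \eqref{eq:moments} give
$\norm{T_l}_{L^2}\le C\lambda(M+nd^{-(l+1)/2})\le C\lambda M$. If all directions equal
$x_i$, the term $j=i$ has norm at most $\lambda|r_i|$. The other terms together have norm
at most $\lambda Mnd^{-l/3}\le\eta d^{-l/6}$. For $l=p$ all terms are deterministic and
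the $i$th equals $\lambda r_i$. Finally,
$\eta d^{-p/6}=\lambda\sqrt D\,d^{-2A}\le\lambda/d$.
\end{proof}

\begin{proposition}[Infinite-width comparator]\label{prop:comparator}
For a suitable constant $\eta=\eta(A,K)$, the function $F$ in \eqref{eq:F} has a balanced
representation of size $C\sqrt n$ and satisfies
\begin{equation}
\boxed{
|F(x_i)-r_i|\le\frac{|r_i|+1}{16}\quad(1\le i\le n),
\qquad
\Lip_\Sph(F)\le CM.
}
\label{eq:comparator}
\end{equation}
\end{proposition}

\begin{proof}
If $0\le a\le\eta$ and $l_1,\ldots,l_N\ge0$ sum to $p$, then expanding the product gives
\begin{equation}
\prod_{\iota=1}^N\bigl(a+\eta d^{-l_\iota/6}\bigr)
\le2^N\eta^{N-1}\bigl(a+\eta d^{-p/6}\bigr)
\le2^N\eta^{N-1}\Bigl(a+\frac\lambda d\Bigr).
\label{eq:product}
\end{equation}

\paragraph{Values at the inputs.}
Take all directions in \eqref{eq:T} equal to $x_i$. By \eqref{eq:ibp},
\[
\lambda F(x_i)=\E\bigl[\omega(w\cdot x_i)\,\partial_{x_i}^p\phi(T_0)\bigr].
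\]
By the chain rule, $\partial_{x_i}^p\phi(T_0)$ is $\phi'(T_0)T_p$ plus a bounded number of
terms $\phi^{(N)}(T_0)T_{l_1}\cdots T_{l_N}$ with $2\le N\le p$ and $\sum l_\iota=p$. By
H\"older's inequality, \eqref{eq:T-data} and \eqref{eq:product}, these terms contribute at
most $C\eta\lambda(|r_i|+1/d)$. For the main term, use $\E\omega(w\cdot x_i)=1$ to obtain
\[
\bigl|\E[\omega(w\cdot x_i)\phi'(T_0)]-1\bigr|\le C\,\E|T_0|\le C\eta.
\]
Together with the estimate for the constant $T_p$, this shows that
$|F(x_i)-r_i|\le C\eta|r_i|+C/d$. Fix $\eta$ so that $C\eta\le1/16$. Since $d$ is large,
the first inequality in \eqref{eq:comparator} follows.

\paragraph{Gradient on the sphere.}
For every $x$ and every unit vector $e$,
\begin{equation}
\lambda\,\nabla F(x)\cdot e
=\E\bigl[h'(w\cdot x)(w\cdot e)\phi(v\cdot x)\bigr]
+\E\bigl[h(w\cdot x)\phi'(v\cdot x)(v\cdot e)\bigr].
\label{eq:gradient}
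\end{equation}
The right side is bounded by $C$, by \eqref{eq:T-general} with $l=0$. If $n<d$, then
$\lambda=\eta$ and this already proves the Lipschitz bound.

Otherwise $\Hcal=\R^d$. Let $|x|=1$ and $e\perp x$. The function $h'(w\cdot x)$ is
constant in the direction $e$. Gaussian integration by parts in that direction, followed
by \eqref{eq:ibp}, turns the right side of \eqref{eq:gradient} into
\[
\E\bigl[\widetilde\omega(w\cdot x)\,\partial_x^{p-1}\partial_e\,\phi(v\cdot x)\bigr]
+\E\bigl[\omega(w\cdot x)\,\partial_x^p\bigl(\phi'(v\cdot x)\,(v\cdot e)\bigr)\bigr].
\]
Each integrand expands into a bounded number of terms. Each term is a bounded function
times a product of at most $p+1$ factors whose orders sum to $p$. By H\"older's
inequality, \eqref{eq:T-general} and \eqref{eq:product}, the total has modulus at most
$C\lambda M$. The tangential gradient of $F$ is thus bounded by $CM$. Geodesic distance
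on the sphere is at most $\pi/2$ times Euclidean distance, so $\Lip_\Sph(F)\le CM$.

\paragraph{Representation.}
Apply Lemma~\ref{lem:planar} to $G(s,t)=h(s)\phi(t)$. Independently of $w$, draw $(\nu,b)$
from $|\mu|$ normalized to have mass one, and let $\sigma$ be the sign of $\mu$ at that
point. With $u:=\nu_1w+\nu_2v\in\Hcal$, Fubini's theorem gives
\[
F(x)=\frac{\norm\mu_{\mathrm{TV}}}\eta\sqrt{\frac nm}\;\E\bigl[\sigma(u\cdot x-b)_+\bigr].
\]
Here $\E b\le C$, and $\norm{u\cdot e}_{L^q}\le C$ for unit $e$ by \eqref{eq:T-general}.
Dividing $(u,b)$ by a constant gives a balanced representation of size $C\sqrt n$.
\end{proof}

\begin{corollary}[One round]\label{cor:round}
There is a constant $B=B(A,K)$ with the following property. For every $M$-admissible $r$
and every integer $\kappa\ge1$ there is a network $g$ with $\kappa$ neurons such that
\[
\Lip_\Sph(g)\le C\bigl(M+\sqrt{n/\kappa}\bigr),
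\qquad
W(g)\le C\sqrt n,
\]
and $r_i-g(x_i)=\Delta_i+\zeta_i$, where
\[
\norm\Delta_{(4)}\le\frac18,
\qquad
\norm\Delta_\infty\le\frac M8,
\qquad
\norm\zeta_{(q)}\le B\sqrt{\frac D\kappa}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:sampling} to the comparator $F$, and put
$\Delta_i=r_i-F(x_i)$ and $\zeta_i=F(x_i)-g(x_i)$.
\end{proof}

\section{Exact correction of small residuals}\label{sec:correction}

Once the residual is small, the crude bound \eqref{eq:lip-weight} is sufficient. Put
$s:=\lfloor s_0/3\rfloor$, so that $s\ge cm/\log(2D)$. The first lemma is due to Cand\`es
and Tao \cite{ct2005}; we include the argument to fix the constants.

\begin{lemma}[Dual certificate]\label{lem:certificate}
Let $S\subset\{1,\ldots,n\}$ have at most $s$ elements and let $z\in\R^S$. There is
$u\in\R^d$ with $|u|\le2|z|$ such that $u\cdot x_i=z_i$ for $i\in S$ and
$|u\cdot x_i|\le|z|/(7\sqrt s)$ for $i\notin S$.
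\end{lemma}

\begin{proof}
By \eqref{eq:rip}, the Gram matrix of at most $3s$ inputs is within $1/9$ of the identity
in operator norm. Prescribe values $z'$ on a set $T$ of at most $2s$ indices, and let $u'$
be the least-norm solution of $u'\cdot x_i=z'_i$, $i\in T$. Then
$|u'|\le\sqrt{9/8}\,|z'|$. Let $T'$ consist of the $s$ indices outside $T$ with largest
$|u'\cdot x_i|$, or of all indices outside $T$ if there are fewer. The vector
$(u'\cdot x_i)_{i\in T'}$ has norm at most $\frac19\cdot\frac98|z'|=|z'|/8$. It follows
that $|u'\cdot x_i|\le|z'|/(8\sqrt s)$ outside $T\cup T'$. Call $T'$ the exceptional set.

Apply this to $(S,z)$ to obtain $u_1$, with exceptional set $S_1$. Given $u_j$ and $S_j$,
apply it on $S\cup S_j$ with values $0$ on $S$ and $-u_j\cdot x_i$ on $S_j$, to obtain
$u_{j+1}$ and $S_{j+1}$. The values prescribed at step $j$ have norm at most $8^{1-j}|z|$.
Thus $u:=\sum_ju_j$ has $|u|\le2|z|$ and takes the required values on $S$.

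Let $i\notin S$. Whenever $i\in S_j$, the terms $u_j\cdot x_i$ and $u_{j+1}\cdot x_i$
cancel. These pairs are disjoint because $S_j\cap S_{j+1}=\emptyset$. Every remaining term
$u_j\cdot x_i$ has modulus at most $8^{-j}|z|/\sqrt s$, and the claim follows by
summation.
\end{proof}

\begin{lemma}[Exact correction]\label{lem:correction}
If $z\in\R^n$ has $N$ nonzero entries, there is a network $g$ with $\kappa\le N/s+2$
neurons such that $g(x_i)=z_i$ for all $i$ and $W(g)\le5\sqrt\kappa\,|z|$.
\end{lemma}

\begin{proof}
Partition the support into $\kappa\le N/s+2$ sets $S$, each having at most $s$ elements
and carrying a single sign. Suppose that $z>0$ on $S$, and put $b=|z_S|/\sqrt s$. Apply
Lemma~\ref{lem:certificate} to the values $z_i+b$, $i\in S$, whose norm is at most
$2|z_S|$. Outside $S$ we have $u\cdot x_i\le2b/7$. The neuron $(u\cdot x-b)_+$ therefore
equals $z_i$ at $x_i$ for $i\in S$ and vanishes at the other inputs. Its weight is at most
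$5|z_S|$. Treat the negative sets with outer coefficient $-1$, and sum using the
Cauchy--Schwarz inequality.
\end{proof}

\section{End-to-end interpolation guarantee}\label{sec:main}

\begin{theorem}[Width--smoothness tradeoff]\label{thm:main}
Under Assumption~\ref{ass:data} there are constants $C_0,C_1$, depending only on $A$ and
$K$, for which the following holds. Let $0\le\varepsilon\le1/2$, with $1/0=\infty$, and
let $k$ be an integer such that
\begin{equation}
C_0\,D\,\log\min\{1/\varepsilon,\,2D\}\le k\le n.
\label{eq:width}
\end{equation}
For every $y\in[-1,1]^n$ there is a network $f$ with at most $k$ neurons such that
\begin{equation}
\boxed{
\max_i|f(x_i)-y_i|\le\varepsilon,
\qquad
\Lip_\Sph(f)\le C_1\sqrt{\frac nk},
\qquad
W(f)\le C_1\sqrt n.
}
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
We choose $C_0$ last; no constant $C$ below depends on it. Condition \eqref{eq:width}
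implies $m\ge k/D\ge C_0\log2$, so $m$ and $k/D$ are large. If
$\varepsilon<(2D)^{-1/2}$, we replace $\varepsilon$ by $0$. Two cases remain:
\[
\text{(a)}\ \ \varepsilon=0,\ \ k\ge\tfrac12C_0D\log(2D);
\qquad
\text{(b)}\ \ \varepsilon\ge(2D)^{-1/2},\ \ k\ge C_0D\log(1/\varepsilon).
\]

\paragraph{Budgets.}
Put
\[
M:=\min\bigl\{\sqrt D,\sqrt{n/k}\bigr\}\ge1,
\qquad
J:=\lceil\log_4k\rceil.
\]
Let $j_0:=J$ in case (a) and $j_0:=\lceil\log_4(1/\varepsilon)\rceil$ in case (b). For
$0\le j<J$, round $j$ will use
\[
\kappa_j:=\Bigl\lceil\frac k{16}\,2^{-j}+\frac k{8J}+64B^2D\,2^{-(j-j_0)_+}\Bigr\rceil
\]
neurons. For large $C_0$,
\[
\sum_j\kappa_j\le\frac k4+64B^2D(j_0+2)+J\le\frac k2.
\]
In case (a) this uses $D\log k=D\log D+D\log(k/D)$, where both terms are small compared
with $k$. Let $\rho_j:=B\sqrt{D/\kappa_j}$. Since $k\le n\le m^A$, the last two terms in
$\kappa_j$ give
\begin{equation}
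\rho_j^2\le\frac{2^{(j-j_0)_+}}{64},
\qquad
\rho_j^2\le CJ,
\qquad
\frac{\rho_j^2}{M^2}\le CJ\max\Bigl\{\frac1k,\frac1m\Bigr\}\le CJk^{-1/A}.
\label{eq:rho}
\end{equation}
Set $\tau_j:=0$ for $j\le j_0$ and $\tau_j:=2^{j-j_0}/8$ for $j>j_0$.

\paragraph{Iteration.}
Start from the $M$-admissible vector $r^0:=y$. Given an $M$-admissible $r^j$, apply
Corollary~\ref{cor:round} with $\kappa=\kappa_j$ to obtain $g_j$, $\Delta$ and $\zeta$.
Split the entries of $\zeta$ by size:
\[
\zeta^{j,\mathrm{low}}:=\zeta\,\one\{|\zeta|\le\tau_j\},
\qquad
\zeta^{j,\mathrm{mid}}:=\zeta\,\one\{\tau_j<|\zeta|\le M/8\},
\qquad
\zeta^{j,\mathrm{high}}:=\zeta-\zeta^{j,\mathrm{low}}-\zeta^{j,\mathrm{mid}},
\]
where the indicators act coordinatewise. For $j\le j_0$ we have
$\norm{\zeta^{j,\mathrm{mid}}}_{(4)}\le\rho_j\le1/8$. For $j>j_0$, since $q\ge8$,
\[
\norm{\zeta^{j,\mathrm{mid}}}_{(4)}\le\frac{\norm\zeta_{(8)}^2}{\tau_j}
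\le\frac{\rho_j^2}{\tau_j}\le\frac18.
\]
Hence $r^{j+1}:=4(\Delta+\zeta^{j,\mathrm{mid}})$ is again $M$-admissible. The nonzero
entries of $\zeta^{j,\mathrm{high}}$ exceed $M/8$ in modulus. By \eqref{eq:rho} and
$q-2=12A$,
\begin{equation}
\norm{\zeta^{j,\mathrm{high}}}_{(2)}^2
\le\rho_j^2\Bigl(\frac{8\rho_j}M\Bigr)^{q-2}
\le CJ^{6A+1}k^{-6}\le\frac C{k^2}.
\label{eq:high}
\end{equation}

Let $f_1:=\sum_{j<J}4^{-j}g_j$. It has at most $k/2$ neurons and $W(f_1)\le C\sqrt n$. The
first term in $\kappa_j$ gives
\[
\Lip_\Sph(f_1)\le C\sum_j4^{-j}\Bigl(M+2^{j/2}\sqrt{n/k}\Bigr)\le C\sqrt{n/k}.
\]
Telescoping the definition of $r^{j+1}$ yields
\[
y-\bigl(f_1(x_i)\bigr)_i=\sum_{j<J}4^{-j}\zeta^{j,\mathrm{low}}+z,
\qquad
z:=\sum_{j<J}4^{-j}\zeta^{j,\mathrm{high}}+4^{-J}r^J.
\]
The sum of the low parts vanishes in case (a). In case (b) its entries are bounded by
$\sum_{j>j_0}4^{-j}\tau_j=4^{-j_0}/8\le\varepsilon/8$. By \eqref{eq:high} and
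$4^{-J}\le1/k$, we have $|z|\le C\sqrt n/k$.

\paragraph{Final correction.}
Let $z'$ keep the entries of $z$ of modulus greater than $\varepsilon/2$, and let $f_2$ be
the network that Lemma~\ref{lem:correction} gives for $z'$. In case (a) it has at most
$n/s+2\le CD\log(2D)$ neurons. In case (b) the number of nonzero entries of $z'$ is at
most
\[
\frac{4|z|^2}{\varepsilon^2}\le\frac{CnD}{k^2}\le Cm,
\]
so $f_2$ has at most $C\log(2D)\le CD$ neurons. In both cases this is at most $k/2$ when
$C_0$ is large. By \eqref{eq:lip-weight},
\[
\Lip(f_2)\le W(f_2)\le5\sqrt k\,|z|\le C\sqrt{n/k}.
\]
The network $f:=f_1+f_2$ has error at most $\varepsilon/8+\varepsilon/2$ at every input
and satisfies \eqref{eq:main}.
\end{proof}

\begin{corollary}[Random inputs on the sphere]\label{cor:sphere}
For every $A$ there is $C$ such that the following holds for $d\ge C$ and $n\le d^A$. With
probability at least $1-n^{-2}$, independent uniform points
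$x_1,\ldots,x_n\in\Sph^{d-1}$ have both of these properties.
\begin{enumerate}[label=(\alph*)]
\item For every $CD\log(2D)\le k\le n$ and every $y\in[-1,1]^n$, some network with at most
$k$ neurons satisfies $f(x_i)=y_i$ for all $i$.
\item For every $CD\le k\le n$ and every $y\in\{-1,1\}^n$, some network with at most $k$
neurons satisfies $y_if(x_i)\ge1$ for all $i$.
\end{enumerate}
In both cases $\Lip_\Sph(f)\le C\sqrt{n/k}$ and $W(f)\le C\sqrt n$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:random} with Theorem~\ref{thm:main}. For (a) take $\varepsilon=0$.
For (b) take $\varepsilon=1/2$ and double the network.
\end{proof}

\begin{remark}[Optimality]
After the atoms are normalized, all parameters of our networks are polynomially bounded.
Among such networks, the theorem of Bubeck and Sellke \cite{bs2023} shows that the
Lipschitz bound is optimal up to a logarithmic factor for random signs. The weight is
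optimal up to a constant. Indeed, if every sign vector $\xi$ is interpolated with weight
at most $V$, then contraction gives
\[
n\le V\,\E\sup_{|u|^2+b^2\le1}\Bigl|\sum_i\xi_i(u\cdot x_i-b)_+\Bigr|\le2V\sqrt{2n}.
\]
This lower bound on the weight appears in \cite{belm2020}.
\end{remark}

\section{Frobenius-bounded networks in moderate dimension}\label{sec:fat}

Let $\mathcal F(k,d,R)$ consist of the functions $z\mapsto a\cdot(Uz)_+$ on the unit ball
of $\R^d$, where $a\in\R^k$, $U\in\R^{k\times d}$ and $|a|\norm U_F\le R$. Let
$\operatorname{fat}(k,d,R)$ be its fat-shattering dimension at margin $1$. Vardi, Shamir
and Srebro \cite[Section 3.2]{vss2022} prove a lower bound of order
$\min\{kd,R\sqrt d\}$ and note upper bounds of order $\min\{kd,R^2\}$, both up to
logarithms. They ask whether the bound $R^2$ can be improved when $d\ll R^2$. When
$R^2\le kd$ and $R$ is polynomial in $d$, it cannot. The approximate memorization theorem
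of \cite{belm2020} points in the same direction, with logarithmic losses.

\begin{corollary}\label{cor:fat}
For every $A$ there are $c,C>0$ such that, if $k,d,R\ge C$ and $R\le d^A$, then
\[
c\min\{R^2,kd\}\le\operatorname{fat}(k,d,R)\le C\min\{R^2,kd\log(kd)\}.
\]
\end{corollary}

\begin{proof}
Functions in the class have total weight at most $R$. If $n$ points are shattered, the
contraction estimate above gives $n\le2R\sqrt n$. The other upper bound is the
pseudodimension estimate of \cite{bhlm2019}.

For the lower bound let $n:=\lfloor c\min\{R^2,kd\}\rfloor\le(d-1)^{4A}$. By
Lemma~\ref{lem:random} there are $n$ dispersed points $x_i\in\Sph^{d-2}$. For them
$D\le\max\{1,2ck\}$. If $c$ is small and then $C$ is large, Corollary~\ref{cor:sphere}(b)
applies with width $\min\{k,n\}$. It realizes every sign pattern with margin $1$ by a
network of weight at most $R/\sqrt2$. Put $z_i:=(x_i,-1)/\sqrt2$, so that
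$(u\cdot x_i-b)_+=\sqrt2\,((u,b)\cdot z_i)_+$. Rescale each neuron so that its outer
coefficient and its row of $U$ have equal norm. Then $|a|\norm U_F=\sqrt2\,W(f)\le R$, and
the points $z_i$ are shattered.
\end{proof}

\section*{Discussion and Conclusion}

\paragraph{What is and is not settled.}
The second conjecture of \cite{bln2021} holds as stated, for the ReLU, whenever
$k\ge CD\log(2D)$. Widths between $n$ and $Cn$ follow from the case $k=n$. When $n=O(d)$,
the condition only asks that $k$ exceed a constant. In the window
$CD\le k\le CD\log(2D)$, Theorem~\ref{thm:main} gives a uniform error that decays
exponentially in $k/D$. For sign labels, clipping the output of
Corollary~\ref{cor:sphere}(b) to $[-1,1]$ then gives an exact fit with the same Lipschitz
bound, but clipping is a further nonlinearity. Exact interpolation by a two-layer network
in this window remains open.

\paragraph{Domain and constants.}
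As in the conjecture, smoothness is measured on the sphere. The sampling error is
Lipschitz on all of $\R^d$, but the cancellation \eqref{eq:ibp} requires $|x|=1$. The
constants grow rapidly with $A$, so the proof gives no useful bound when $n$ is
exponential in $d$. For the same reason, Corollary~\ref{cor:fat} does not cover fixed $d$
and $R\to\infty$.

\paragraph{Conclusion.}
The two parts of the rate $\sqrt{n/k}$ have separate origins. The factor $\sqrt n$ is the
weighted cost of a smooth infinite-width fit of $n$ labels. The factor $1/\sqrt k$ is the
error of sampling its gradient, a Hilbert-valued combination of rank-one atoms. Because
the cost can be spread evenly over directions, the dimension enters only through the
number of neurons needed to match the labels.

\end{document}
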